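# Rigidity and Boundary Regularity for Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a rigidity theorem for Bregman distances. Let $\phi$ be a Legendre function with everywhere finite conjugate, whose domain is closed and contains no line. Its Legendre-Bregman projection extends smoothly to the boundary if and only if the domain is locally a simple polyhedron and $\phi$ is locally a weighted negative Shannon entropy of the slack variables, plus a smooth term with positive definite Hessian along the face. For a self-concordant barrier on a domain containing no line, we show that an inverse Hessian of class $C^2$ up to the boundary forces every normal cone to be symmetric. We also show that on the density matrices, a concave modulus of continuity $\omega$ is attained, up to a constant, by the projection of some bounded Legendre function exactly when $\int_0^1 dt/\omega(t)<\infty$.

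Keywords: Bregman distance, Legendre functions, entropy, simple polytopes, symmetric cones

## I. Introduction

Many learning algorithms keep a model in a convex set and improve it by adding a vector in dual coordinates. Iterative scaling, boosting and mirror descent all work this way, and the model they seek often lies on the boundary of the set. Every Legendre function supplies an update of this kind. For the Shannon entropy and the log determinant, the update is given by a formula that remains smooth on the boundary. It is natural to ask which other functions, and which other sets, allow this.

In this paper we show that smoothness at the boundary is a rigid property. Our starting point is the work of Della Pietra, Della Pietra, and Lafferty (2001), who named the update the *Legendre-Bregman projection*. They assumed that it extends continuously to the boundary, and used the extension to prove a duality theorem and to analyze iterative algorithms. We study how regular the extension can be, without assuming that the function is separable or that its domain is a polyhedron. There are three main results.

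1. Suppose that $\phi$ has a finite conjugate and a closed domain containing no line. If the projection extends smoothly, then the domain is locally a simple polyhedron, and $\phi$ is locally $\sum_i c_ih_i\log h_i$ plus a smooth function, where the $h_i$ are the slack variables. With a nondegeneracy condition this is also sufficient. On a compact domain, the Bregman distance is then within constant factors of a Kullback-Leibler divergence.
2. Suppose instead that $\phi$ is a self-concordant barrier on a set containing no line. If the inverse Hessian, which generates the update, is $C^2$ up to the boundary, then every normal cone of the set is a symmetric cone.
3. Suppose that $\phi$ is bounded on a compact domain whose facets miss a positive fraction of the boundary. Then the projection is not Lipschitz, and its modulus of continuity trades off against that of $\phi$. On the density matrices the tradeoff is sharp.

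Earlier work in optimization has mostly concerned continuity. Pauwels (2023) showed that, for continuous Legendre functions on compact domains, Bregman's continuity condition on the *distance* forces a polytope. Continuity of the *projection* does not: Ji (2022) establishes it for spectral functions of Hermitian matrices. Mertikopoulos and Sandholm (2018) study game dynamics under the hypothesis that an inverse metric extends to the boundary, and Megiddo and Shub (1989) study the boundary behavior of interior point vector fields on polyhedra.

The closest precedents lie in other fields. The form $\sum_i c_ih_i\log h_i+\text{smooth}$ is the boundary condition of toric Kähler geometry (Guillemin, 1994; Abreu, 2003). Apostolov et al. (2004) express it in terms of the inverse Hessian. The sufficiency in our first result, and the matrix computation that ends its proof, are essentially theirs. In that theory, however, the simple polytope is supplied by a torus action (Delzant, 1988), whereas here it has to be deduced from the convex function. Similarly, symmetric cones are known to arise from homogeneous quadratic variance functions (Casalis, 1991) and from self-scaled barriers (Güler, 1996; Nesterov & Todd, 1997). Our second result derives the required algebraic identity from boundary regularity.

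Section II sets up the notation and identifies the orbits of the extended projection. Section III proves the rigidity theorem and applies it to exponential families. Section IV treats barriers, Section V treats moduli of continuity, and Section VI concludes.

## II. Legendre-Bregman Projections at the Boundary

We first recall the definitions, for which Rockafellar (1970) is our reference. We then show that the faces of the domain are the orbits of the projection, and relate its smoothness to the inverse Hessian.

### A. Notation and Basic Definitions

A closed proper convex function $\phi$ on $\mathbb R^m$ is *Legendre* if it is differentiable and strictly convex on the nonempty interior of its domain, and $|\nabla\phi|\to\infty$ at the boundary. We write $\Delta$ for the closure of the domain and $\psi=\phi^*$ for the conjugate. The Bregman distance is
$$D(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle,\qquad q\in\operatorname{int}\Delta .$$

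**Definition 2.1.** *A Legendre function $\phi$ is admissible if $\psi$ is finite on $\mathbb R^m$ and $\phi$ is finite on all of $\Delta$.*

Finiteness of $\psi$ is automatic when $\Delta$ is compact. It implies that $\phi(p)/|p|\to\infty$ as $|p|\to\infty$, and that $\nabla\psi:\mathbb R^m\to\operatorname{int}\Delta$ is a homeomorphism with inverse $\nabla\phi$. The *Legendre-Bregman projection* and *conjugate* are then
$$\mathcal L(q,v)=\nabla\psi(\nabla\phi(q)+v),\qquad \ell(q,v)=\psi(\nabla\phi(q)+v)-\psi(\nabla\phi(q)). \tag{2.1}$$
They are the maximizer and the maximum of $p\mapsto\langle v,p\rangle-D(p,q)$. We have $\nabla_v\ell=\mathcal L$ and
$$\mathcal L(\mathcal L(q,u),v)=\mathcal L(q,u+v). \tag{2.2}$$
Assumption A4 of Della Pietra et al. (2001) is that $\mathcal L$ extends continuously to $\Delta\times\mathbb R^m$. By (2.2), the extension is an action of $\mathbb R^m$ on $\Delta$.

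For $b\in\Delta$, let $E(b)$ be the face containing $b$ in its relative interior, and let $T(b)$ be the linear space parallel to $E(b)$. The *tangent cone* at $b$ is the closure of $\mathbb R_+(\Delta-b)$. Its interior consists of the $w$ such that $b+sw\in\operatorname{int}\Delta$ for small $s>0$. The (inward) *normal cone* is its dual cone. A *facet* is a face of dimension $m-1$, and a polytope is *simple* if each vertex lies on exactly $m$ facets.

A function on $\Delta$ is $C^k$ if it is the restriction of a $C^k$ function on a neighborhood of $\Delta$. This is a local property. *Smooth* means $C^\infty$.

### B. Orbits and Faces

The next proof descends through a chain of exposed faces, a device also used by Csiszár and Matúš (2005) and Walsh (2007).

**Proposition 2.2.** *Let $\phi$ be admissible, and suppose that $\mathcal L$ extends continuously. Then $\{\mathcal L(b,v):v\in\mathbb R^m\}=\operatorname{ri}E(b)$ for every $b\in\Delta$.*

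*Proof.* For a nonempty face $E$, put $\psi_E(v)=\sup_{p\in E}(\langle v,p\rangle-\phi(p))$. This is a finite convex function. We claim that it is differentiable, with $\nabla\psi_E=\mathcal L(q_E,\cdot)$ for some $q_E\in\Delta$. For $E=\Delta$, take $q_E=\nabla\psi(0)$.

Suppose the claim holds for $E$, and let $E'$ be the set where a linear function $\langle u,\cdot\rangle$ attains its maximum $\beta$ over $E$. Then
$$\psi_E(v+tu)-t\beta=\sup_{p\in E}\big(\langle v,p\rangle-\phi(p)-t(\beta-\langle u,p\rangle)\big)$$
decreases to $\psi_{E'}(v)$ as $t\to\infty$, because $\langle v,\cdot\rangle-\phi$ has compact superlevel sets. Convex functions with a finite pointwise limit have locally bounded gradients. Hence $\mathcal L(q_E,tu)$ converges along a subsequence, say to $q_{E'}$. The gradients $\mathcal L(\mathcal L(q_E,tu),\cdot)$ then converge locally uniformly to $\mathcal L(q_{E'},\cdot)$, which proves the claim for $E'$. Every face is reached in finitely many such steps.

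The orbit of $q_E$ is therefore the range of $\nabla\psi_E$, which is the set where $\phi|_E$ has a subgradient. It contains $\operatorname{ri}E$ and is contained in $E$. If it met $\operatorname{ri}E'$ for a smaller face $E'$, it would equal the orbit of $q_{E'}$ and so lie in $E'$, which is impossible. $\square$

In particular, every $\mathcal L(\cdot,v)$ preserves each face and fixes each extreme point.

### C. The Inverse Hessian

Whenever $\phi$ is $C^3$ with positive definite Hessian on $\operatorname{int}\Delta$, we write
$$H(q)=(\nabla^2\phi(q))^{-1},\qquad X_v(q)=H(q)v .$$
A hypothesis on $H$ is understood to include this condition. In the coordinates $\theta=\nabla\phi(q)$ the vector fields $X_v$ are constant. They therefore commute:
$$(\mathrm dX_u)X_v=(\mathrm dX_v)X_u . \tag{2.3}$$
Moreover $\partial_v\mathcal L(q,v)=H(\mathcal L(q,v))$, so $t\mapsto\mathcal L(q,tv)$ is an integral curve of $X_v$.

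**Proposition 2.3.** *Let $\phi$ be Legendre with $\psi$ finite. If $\mathcal L$ extends smoothly to $\Delta\times\mathbb R^m$, then $H$ is defined and extends smoothly to $\Delta$. The converse holds if $\mathcal L$ is bounded on bounded subsets of $\operatorname{int}\Delta\times\mathbb R^m$, and in particular if $\Delta$ is compact.*

*Proof.* If $\mathcal L$ is smooth, then so are $\nabla\psi=\mathcal L(\nabla\psi(0),\cdot)$ and $G(q)=\partial_v\mathcal L(q,0)$. In the interior, $G(q)=\nabla^2\psi(\nabla\phi(q))$. If $G(q)v=0$ at an interior point, the integral curve $\mathcal L(q,tv)$ of $Gv$ is constant, so $v=0$. Thus $\nabla^2\psi$ is positive definite and $H=G$.

Conversely, extend $H$ to a neighborhood of $\Delta$. The integral curve of $X_v$ from a boundary point is, as long as it exists, a limit of interior integral curves. It thus stays in a compact subset of $\Delta$ for $t\le1$, and so exists on $[0,1]$. Its endpoint depends smoothly on the initial point and on $v$. $\square$

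## III. Rigidity

We now characterize the admissible functions with a smooth projection.

**Proposition 3.1.** *Let $\phi$ be admissible, and suppose that $\Delta$ contains no line. The following are equivalent.*

(1) *$\mathcal L$ extends to a smooth map on $\Delta\times\mathbb R^m$.*

(2) *For each $b\in\Delta$ there are $k\ge0$ affine functions $h_1,\dots,h_k$, vanishing at $b$ and with linearly independent gradients, such that near $b$*
$$\Delta=\{h_1\ge0,\dots,h_k\ge0\},\qquad \phi=\sum_{i=1}^kc_i\,h_i\log h_i+g. \tag{3.1}$$
*Here the $c_i$ are positive constants, $g$ is smooth, and $\nabla^2g(b)$ is positive definite on $T(b)$.*

The proof rests on two lemmas. The first determines the shape of $\Delta$ at an extreme point, and needs only two derivatives. The second carries this information along the orbits. We change affine coordinates freely; under $q\mapsto Bq$, the matrix $H$ becomes $BHB^\top$.

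**Lemma 3.2.** *Let $\phi$ be admissible. Suppose that $\mathcal L$ extends continuously and that $H$ extends to a $C^2$ function on $\Delta$. Then each extreme point is the origin of affine coordinates $x$ in which $\Delta$ agrees near $0$ with the orthant $\mathbb R^m_+$, and*
$$H(x)=\operatorname{diag}(x_1/c_1,\dots,x_m/c_m)+O(|x|^2),\qquad c_i>0. \tag{3.2}$$

*Proof.* Place the extreme point at $0$. By continuity, $\mathcal L(\cdot,tv)$ is the flow of $X_v$ on all of $\Delta$. By Proposition 2.2, $H$ vanishes at every extreme point. Thus $H(q)=H_1(q)+O(|q|^2)$ with $H_1$ linear. Let $K$ be the tangent cone at $0$. For $w\in K$, the matrix $H_1(w)$ is positive semidefinite.

We first show that $H_1(w)$ is positive definite for $w\in\operatorname{int}K$. Otherwise, for some $u\neq0$, the linear function $\langle u,H_1(\cdot)u\rangle$ is nonnegative on $K$ and vanishes at an interior point, so it vanishes identically. Choose $w\in\operatorname{int}K$ with $\langle u,w\rangle\ne0$. For small $s$, the Cauchy-Schwarz inequality gives
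$$\frac{d^2}{ds^2}\phi(sw)=\langle w,H(sw)^{-1}w\rangle\ge\frac{\langle u,w\rangle^2}{\langle u,H(sw)u\rangle}\ge\frac{c}{s^2}$$
with $c>0$. Then $\phi(sw)\to\infty$ as $s\downarrow0$, which contradicts convexity and $\phi(0)<\infty$.

Next we diagonalize $H_1$. Define linear maps $A_v$ by $A_vw=H_1(w)v$. They commute, by the first order terms of (2.3). Fix $w_0\in\operatorname{int}K$ and put $S=H_1(w_0)$. The trilinear form
$$\langle A_vSu,z\rangle=\langle A_vA_uw_0,z\rangle$$
is symmetric in $u,v$ because the maps commute, and in $v,z$ because $H_1$ is symmetric. It is thus fully symmetric, so $A_vS$ is a symmetric matrix. The matrices $S^{-1/2}A_vS^{1/2}$ are then symmetric and commute, and we can choose coordinates in which every $A_v$ is diagonal.

In these coordinates $H_1(w)_{ij}=\lambda_{ij}w_i$ for constants $\lambda_{ij}$. Symmetry for all $w$ forces $\lambda_{ij}=0$ when $i\ne j$. After changing signs so that $w_0$ has positive coordinates, we obtain (3.2). Positive definiteness shows that $\operatorname{int}K$ lies in the open orthant. On the other hand, $K$ is preserved by the derivative $e^{A_v}$ of $\mathcal L(\cdot,v)$ at $0$, and these derivatives include all positive diagonal matrices. Hence $K=\mathbb R^m_+$.

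It remains to pass from $K$ to $\Delta$. For $v=(c_1,\dots,c_m)$ we have $X_v(x)=x+O(|x|^2)$. So $0$ is an isolated zero of $X_v$, and therefore an isolated extreme point. For small $\epsilon$, all other extreme points of the compact set $\Delta\cap\{\sum x_i\le\epsilon\}$ lie in $B=\Delta\cap\{\sum x_i=\epsilon\}$. That set is thus the convex hull of $0$ and $B$, and $K$ is the cone over $B$. It follows that $\Delta$ and $\mathbb R^m_+$ agree on $\{\sum x_i\le\epsilon\}$. $\square$

**Lemma 3.3.** *Under the hypotheses of Proposition 3.1, assume (1), and let $b\in\Delta$. There are affine coordinates and constants $c_1,\dots,c_k>0$ such that:*

(a) *$E(b)=\Delta\cap\{x_1=\dots=x_k=0\}$, and $\Delta=\{x_1\ge0,\dots,x_k\ge0\}$ near $b$;*

(b) *for $i\le k$, on the facet $x_i=0$, the $i$th row and column of $H$ vanish and $\partial_iH_{ii}=1/c_i$;*

(c) *the block $(H_{ij}(b))_{i,j>k}$ is positive definite.*

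*Proof.* The face $E(b)$ contains no line, so it has an extreme point. Use the coordinates of Lemma 3.2 at that point. After renumbering, $E(b)$ has the stated form.

By Proposition 2.2, some $\mathcal L(\cdot,v)$ takes $b$ to a point of $\operatorname{ri}E(b)$ close to $0$. This map is a homeomorphism preserving every face. Hence each boundary point near $b$ satisfies $x_i=0$ for some $i\le k$. If $U$ is a small ball about $b$, then $U\cap\operatorname{int}\Delta$ is nonempty, open and closed in the connected set $U\cap\{x_1>0,\dots,x_k>0\}$. This proves (a).

All the flows preserve the facet $x_i=0$, so the $i$th row of $H$ vanishes there. By symmetry, so does the $i$th column, which is the vector field $X_{e_i}$. On the facet, therefore, $\operatorname{tr}\mathrm dX_{e_i}=\partial_iH_{ii}$. Each $\mathcal L(\cdot,v)$ preserves $X_{e_i}$, so it conjugates the derivatives of this field at corresponding zeros. The trace is thus constant on the relative interior of the facet, which is a single orbit. By continuity and (3.2), it equals $1/c_i$. This proves (b).

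The derivative of $v\mapsto\mathcal L(b,v)$ is $\partial_q\mathcal L(b,v)H(b)$, which has the same rank as $H(b)$. The image of this map is $\operatorname{ri}E(b)$, so by Sard's theorem the rank is $m-k$. Since $H(b)$ is positive semidefinite, (c) follows from (b). $\square$

*Proof of Proposition 3.1.* Assume (1), and work near $b$ in the coordinates of Lemma 3.3. Put
$$\Lambda=\operatorname{diag}\Big(\frac{x_1}{c_1},\dots,\frac{x_k}{c_k},1,\dots,1\Big),\qquad J=\operatorname{diag}\Big(\frac{c_1}{x_1},\dots,\frac{c_k}{x_k},0,\dots,0\Big).$$
A smooth function that vanishes on the facet $x_i=0$ is $x_i$ times a smooth function. By (b), therefore, $H=\Lambda M$ with $M$ smooth, and
$$Me_j=e_j+x_j\,r_j\qquad(j\le k)$$
for smooth vectors $r_j$. The matrix $M(b)$ is block triangular, and is invertible by (c).

Since $M^{-1}e_j=e_j-x_jM^{-1}r_j$, the matrix $\nabla^2\phi-J=M^{-1}\Lambda^{-1}-J$ is smooth up to the boundary. At $b$, its block along $T(b)$ is the inverse of the block in (c). Integrating twice gives (3.1) in the interior, with $h_i=x_i$. The formula persists on the boundary because $\phi$ is continuous along segments. This proves (2).

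Conversely, assume (2), and take coordinates with $x_i=h_i$ for $i\le k$. The matrix $N=\Lambda(J+\nabla^2g)$ is smooth near $b$, and $N(b)$ is block triangular and invertible. Hence $H=N^{-1}\Lambda$ is smooth.

For $q$ near $b$ and $v$ bounded, $\mathcal L(q,v)$ maximizes a function
$$p\mapsto\langle\theta,p\rangle-\phi(p)-\sum_i t_ih_i(p)$$
with $\theta$ bounded and $t_i=-c_i\log h_i(q)\ge0$. Each $h_i$ is nonnegative on $\Delta$. Comparing with $p=b$ and using the superlinear growth of $\phi$, we see that $\mathcal L(q,v)$ is bounded. Proposition 2.3 now gives (1). $\square$

Finiteness of $\phi$ on the boundary cannot be dropped. On the unit ball, $\phi(q)=-\log(1-|q|^2)$ has the smooth inverse Hessian $\frac12(1-|q|^2)\big(I-2qq^\top/(1+|q|^2)\big)$. We return to such functions in Section IV.

**Corollary 3.4.** *A compact convex body is the domain of an admissible function with smooth projection if and only if it is a simple polytope. If $\phi$ is such a function and $h_1,\dots,h_n\ge0$ are the facet inequalities, then there is $\kappa>0$ with*
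$$\kappa\,\mathrm{KL}(h(p),h(q))\le D(p,q)\le\kappa^{-1}\,\mathrm{KL}(h(p),h(q)),$$
*where $\mathrm{KL}(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$.*

*Proof.* Necessity follows from (3.1) and compactness. On a simple polytope, the function $\sum_ih_i\log h_i$ satisfies (2), which gives sufficiency. Near each $b$, its Hessian and that of $\phi$ are both comparable to $J+I$. By compactness they are comparable to each other throughout, and we integrate along the segment from $q$ to $p$. $\square$

For $v=\sum_i a_i\nabla h_i$, the lower bound gives
$$\ell(q,v)-\langle v,q\rangle\le\sum_i h_i(q)\big(\kappa(e^{a_i/\kappa}-1)-a_i\big).$$
The right side is separable and vanishes to second order at $a=0$. The Jensen inequality that Della Pietra et al. (2001) use to build auxiliary functions can therefore be applied to it, even if $\phi$ is not separable.

For an exponential family, $H$ is the covariance matrix as a function of the mean. In this case smoothness also forces the features to be integer valued, up to an affine map.

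**Corollary 3.5.** *Let $\mathcal A\subset\mathbb R^m$ be a finite set that is not contained in a hyperplane, and let $\psi(\theta)=\log\sum_{a\in\mathcal A}\mu_ae^{\langle\theta,a\rangle}$ with all $\mu_a>0$. Then $H$ is smooth on $\Delta=\operatorname{conv}\mathcal A$ if and only if each vertex of $\Delta$ is the origin of affine coordinates in which*
$$\{0,e_1,\dots,e_m\}\subset\mathcal A\subset\mathbb Z_{\ge0}^m .$$

*Proof.* In coordinates centered at a vertex, write $z_i=e^{\theta_i}$ and $Z(z)=\sum_a\mu_az^a$. The mean is $x_i=z_i\partial_iZ/Z$.

Suppose that $H$ is smooth. By Propositions 2.3 and 3.1, we can choose and scale the coordinates so that $\phi=\sum x_i\log x_i+g$ near the vertex. Then $z_i=x_ie^{1+\partial_ig}$, so the $z_i$ are smooth local coordinates. The logarithms cancel in $\psi=\langle\theta,x\rangle-\phi$. Thus $Z$ is smooth in $z$ near the corner of the orthant. A smallest nonintegral exponent of any $z_i$ would produce an unbounded derivative, so $\mathcal A\subset\mathbb Z^m_{\ge0}$. Finally, $x_i/z_i$ has a positive limit at $0$, so $\partial_iZ(0)>0$ and $e_i\in\mathcal A$.

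Conversely, suppose such coordinates exist. The map $z\mapsto x$ is smooth on the closed orthant, and its image contains the relative interior of every face through the vertex. Its Jacobian is block triangular. For indices with $z_i=0$, the diagonal entries are $\partial_iZ/Z>0$. The remaining block is the nonsingular covariance matrix on the corresponding face, with rescaled columns. So the map is a local diffeomorphism, and it preserves the sign of each coordinate. Hence $H_{ij}=z_j\,\partial x_i/\partial z_j$ is smooth in $x$. $\square$

This is the familiar criterion for the projective toric variety of $\mathcal A$ to be nonsingular (Gelfand, Kapranov, & Zelevinsky, 1994). Here the lattice is part of the conclusion.

## IV. Barriers

We now allow $\phi$ to be infinite on the boundary, and drop the assumption that $\psi$ is finite. A *self-concordant barrier* with parameter $\nu$ is a convex $C^3$ function on $\operatorname{int}\Delta$ that tends to infinity at the boundary and satisfies $|\phi'''|\le2(\phi'')^{3/2}$ and $(\phi')^2\le\nu\phi''$ along every line.

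Suppose that $\Delta$ contains no line, and write $\|u\|_q^2=\langle u,\nabla^2\phi(q)u\rangle$. We use three facts (Nesterov, 2004, Theorems 4.1.3, 4.1.5 and 4.2.5). The Hessian is positive definite, and
$$\|u\|_q\le1\ \Longrightarrow\ q\pm u\in\Delta,\qquad\quad q\pm u\in\Delta\ \Longrightarrow\ \|u\|_q\le\nu+2\sqrt\nu . \tag{4.1}$$

A cone is *symmetric* if it is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra. Examples are orthants, second order cones and positive semidefinite cones. If $M_w$ denotes multiplication by $w$ in the algebra, the *quadratic representation* is $P(w)=2M_w^2-M_{w^2}$. The interior of the cone of squares is the component of $\{w:\det P(w)\neq0\}$ containing the unit, and every exposed face of a symmetric cone is symmetric (Faraut & Korányi, 1994, Chapters II–IV).

**Proposition 4.1.** *Let $\phi$ be a self-concordant barrier on a closed convex set $\Delta$ that has nonempty interior and contains no line. If $H$ extends to a $C^2$ function on $\Delta$, then the normal cone of $\Delta$ at every boundary point is symmetric.*

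The algebraic step is essentially that of Casalis (1991). We include a proof, since our matrix function is not assumed to come from an exponential family.

**Lemma 4.2.** *Let $Q(x,y)$ be a symmetric bilinear map from a Euclidean space $W$ to the symmetric operators on $W$, and write $Q(w)=Q(w,w)$. Suppose that $Q(\mathbf 1)=I$ for some $\mathbf 1\in W$, and that*
$$Q(w,Q(w)z)u=Q(w,Q(w)u)z\qquad\text{for all }u,w,z. \tag{4.2}$$
*Then $x\circ y=Q(\mathbf 1,x)y$ makes $W$ a Euclidean Jordan algebra with unit $\mathbf 1$ and quadratic representation $Q$.*

*Proof.* Near $\mathbf 1$, put $\iota(w)=Q(w)^{-1}w$. Taking $z=Q(w)^{-1}x$ and $u=\iota(w)$ in (4.2) gives $Q(w,x)\iota(w)=x$. Differentiating $Q(w)\iota(w)=w$ then shows that $\mathrm d\iota=-Q(w)^{-1}$. Differentiating $Q(w,x)\iota(w)=x$ in the direction $y$ now gives
$$Q(x,y)\iota(w)=Q(w,x)Q(w)^{-1}y . \tag{4.3}$$
At $w=\mathbf 1$ this reads $Q(x,y)\mathbf 1=x\circ y$, so the product is commutative.

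The derivative of (4.3) at $\mathbf 1$ in the direction $z$ gives
$$Q(x,y)z+Q(x,z)y=2\,x\circ(y\circ z).$$
Combining this with its two cyclic permutations, we find
$$Q(x,y)=M_xM_y+M_yM_x-M_{x\circ y},$$
where $M_x=Q(\mathbf 1,x)$ is a symmetric operator. Thus $Q(w)=2M_w^2-M_{w^2}$.

Finally, (4.2) with $u=\mathbf 1$ says that $M_wQ(w)=Q(w,w^2)$. The right side is symmetric, so $M_wM_{w^2}$ is symmetric. Hence $M_w$ commutes with $M_{w^2}$, which is the Jordan identity. $\square$

*Proof of Proposition 4.1.* First consider an extreme point, placed at $0$. Let $N$ be its normal cone, $W$ the span of $N$, and $\pi$ the orthogonal projection onto $W$. The tangent cone is $K=K_0+W^\perp$, where $K_0$ is the dual of $N$ in $W$. By (4.1), for some $c>0$,
$$\langle u,H(q)u\rangle\le\langle u,q\rangle^2\quad(u\in N),\qquad H(q)\succeq c\operatorname{dist}(q,\partial\Delta)^2I . \tag{4.4}$$

The first part of (4.1) also shows, by continuity, that $\pm H(0)^{1/2}z\in\Delta$ for $|z|\le1$. Since $0$ is extreme, $H(0)=0$. For $u\in N$ and any $z$, therefore,
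$$|\langle z,H(q)u\rangle|\le\langle z,H(q)z\rangle^{1/2}\langle u,q\rangle=o(|q|).$$
So for every $u\in W$, the field $X_u$ and its first derivative vanish at $0$.

Let $Q(w)$ be the quadratic Taylor term of $\pi H(w)|_W$. For $w\in K$ and $u\in N$, (4.4) gives
$$0\le\langle u,Q(w)u\rangle\le\langle u,w\rangle^2 .$$
This polynomial in $w$ is bounded on lines in $K$ parallel to $W^\perp$, so it is constant on them. Since $N$ has interior in $W$, it follows that $Q(w)=Q(\pi w)$. The same inequality shows that $Q$ is singular on the boundary of $K_0$. The second part of (4.4) shows that $Q$ is positive definite on the interior of $K_0$.

Now take $u,z\in W$ and $w$ in the interior of $K_0$. As $s\downarrow0$,
$$\mathrm d(\pi X_u)(sw)=2s\,Q(w,\pi\,\cdot)u+o(s),\qquad X_z(sw)=O(s^2),\qquad \pi X_z(sw)=s^2Q(w)z+o(s^2).$$
Apply $\pi$ to (2.3), divide by $s^3$ and pass to the limit. This gives (4.2) on an open set, and hence everywhere.

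Choose $\mathbf 1$ in the interior of $K_0$. A linear change of coordinates, replacing $Q(w)$ by $BQ(B^{-1}w)B^\top$, preserves (4.2) and makes $Q(\mathbf 1)=I$. By Lemma 4.2, $Q$ is a quadratic representation. The interior of $K_0$ is the component of $\{\det Q\ne0\}$ containing $\mathbf 1$. So $K_0$ is symmetric, and so is its dual $N$.

For a general boundary point $b$, place an extreme point of $E(b)$ at $0$. The normal cone at $b$ is then the exposed face $\{u\in N:\langle u,b\rangle=0\}$ of $N$, and is symmetric. $\square$

**Corollary 4.3.** *A closed pointed convex cone with nonempty interior has a self-concordant barrier with $H$ of class $C^2$ up to the boundary if and only if it is symmetric. A polytope with nonempty interior has one if and only if it is simple.*

*Proof.* For necessity, apply Proposition 4.1 at the apex or at the vertices, noting that a polyhedral symmetric cone is simplicial. On a symmetric cone, the barrier $-\log\det$ has $H=P$. On a simple polytope, take $-\sum_i\log h_i$ and argue as in Proposition 3.1, with $\Lambda=\operatorname{diag}(x_1^2,\dots,x_k^2,1,\dots,1)$. $\square$

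## V. Moduli of Continuity

We return to admissible functions, and ask how much regularity is possible when $\Delta$ is not a simple polytope. In this section $\Delta$ is compact and $\phi$ is bounded on $\Delta$. We write
$$\eta(t)=\sup\{|\phi(p)-\phi(q)|:\ p,q\in\Delta,\ |p-q|\le t\}.$$

**Definition 5.1.** *A modulus is a continuous nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. The projection has modulus $\omega$ if*
$$|\mathcal L(q,v)-\mathcal L(q',v)|\le\omega(|q-q'|)\qquad\text{for }q,q'\in\operatorname{int}\Delta,\ |v|\le1 .$$

Thus $\omega$ bounds the effect of an error in the current model on the next one. A projection with a modulus extends continuously to $\Delta$, first for $|v|\le1$ and then for all $v$ by (2.2). Taking $v=0$ shows that $|q-q'|\le\omega(|q-q'|)$.

**Proposition 5.2.** *Let $\phi$ be admissible and bounded on a compact domain. Suppose that the points of $\partial\Delta$ lying in no facet have positive surface measure. If $\mathcal L$ has modulus $\omega$, then there is a constant $C$ such that, for all small $t$,*
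$$\int_0^t\frac{ds}{\omega(s)}\le C\,\eta(t). \tag{5.1}$$
*In particular, $\mathcal L$ is not Lipschitz. If $\phi$ is Hölder with exponent $\alpha$ and $\mathcal L$ is Hölder with exponent $\beta$, then $\alpha+\beta\le1$.*

We use two lemmas. The first says that a regular projection makes $\phi$ bend sharply in every direction transverse to a nearby face. The second limits how fast $\nabla\phi$ can grow.

**Lemma 5.3.** *If $\mathcal L$ has modulus $\omega$, then for $p,b\in\Delta$ and $q\in\operatorname{int}\Delta$,*
$$D(p,q)\ge\operatorname{dist}(p-q,T(b))-2\omega(|q-b|).$$

*Proof.* Let $u\perp T(b)$ with $|u|\le1$. By Proposition 2.2, $\langle u,\mathcal L(b,tu)\rangle=\langle u,b\rangle$. Hence $\langle u,\mathcal L(q,tu)-q\rangle\le2\omega(|q-b|)$ for $0\le t\le1$. Integration gives $\ell(q,u)\le\langle u,q\rangle+2\omega(|q-b|)$. Now use $D(p,q)\ge\langle u,p\rangle-\ell(q,u)$ and maximize over $u$. $\square$

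For the next two proofs, translate so that $\phi$ has its minimum at $0$, with $\phi(0)=0$. Choose $\rho,R>0$ so that $\Delta$ lies between the balls of these radii about $0$.

**Lemma 5.4.** *There is a constant $C$ such that, for all $b\in\partial\Delta$ and $0<t\le1$,*
$$\int_0^t|\nabla\phi((1-s)b)|\,ds\le C\,(\eta(Rt)+t).$$

*Proof.* Put $G(s)=\phi((1-s)b)$, which is nonincreasing, and let $q=(1-s)b$. Let $\lambda=s/(2-s)$, so that $s/2\le\lambda\le s$. For $|z|\le\rho$ we have $q+\lambda z=(1-\lambda)(1-s/2)b+\lambda z$. By convexity,
$$G(s)+\lambda\langle\nabla\phi(q),z\rangle\le\phi(q+\lambda z)\le G(s/2)+s\sup_\Delta\phi .$$
Thus
$$\frac\rho2|\nabla\phi(q)|\le\frac{G(s/2)-G(s)}{s}+\sup_\Delta\phi .$$
The integral of the quotient over $(0,t)$ is at most $(G(0)-G(t))\log2$. $\square$

*Proof of Proposition 5.2.* We first select a plane section. If $b\in\partial\Delta$ lies in no facet, then $T(b)+\mathbb Rb$ is a proper subspace and $b\notin T(b)$. Almost every two-dimensional subspace containing $b$ therefore meets $T(b)$ only in $0$. By Fubini's theorem, some two-dimensional subspace $\Pi$ has this property for a set of $b\in\Pi\cap\partial\Delta$ of positive length. Here $T(b)$ depends measurably on $b$, since it is spanned by the vectors $\mathcal L(b,v)-b$.

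Let $\gamma$ be a periodic arc length parametrization of the convex curve $\Pi\cap\partial\Delta$. Its curvature $\sigma=|\gamma''|$ is a finite measure on one period. By Lebesgue's differentiation theorem, there are $c,K>0$ and a set $S$ of positive measure such that, for $\tau\in S$, $w\in\Pi$ and $\delta>0$,
$$\operatorname{dist}(w,T(\gamma(\tau)))\ge c|w|,\qquad \sigma([\tau,\tau+\delta])\le K\delta .$$
The second inequality implies
$$|\gamma(\tau+\delta)-\gamma(\tau)-\delta\gamma'(\tau)|\le K\delta^2 . \tag{5.2}$$

Fix a small $s>0$. Put $q(\tau)=(1-s)\gamma(\tau)$, $\theta(\tau)=\nabla\phi(q(\tau))$ and $\delta=16\,\omega(Rs)/c$. For $\tau\in S$, (5.2) gives $|q(\tau+\delta)-q(\tau)|\ge\delta/4$. Lemma 5.3 with $b=\gamma(\tau)$ then yields
$$D(q(\tau+\delta),q(\tau))\ge c\delta/4-2\omega(Rs)=c\delta/8 . \tag{5.3}$$

For an upper bound, let $g(\tau)=\phi(q(\tau))$. Convexity gives
$$g(\tau+\epsilon)+g(\tau-\epsilon)-2g(\tau)\ge\langle\theta(\tau),\,q(\tau+\epsilon)+q(\tau-\epsilon)-2q(\tau)\rangle .$$
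Divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\theta$ is continuous, we obtain $g''\ge-|\theta|\sigma$ in the sense of distributions. So $\mu=g''+|\theta|\sigma$ is a nonnegative measure. By periodicity, its mass is $\int|\theta|\,d\sigma$.

Using $g'=\langle\theta,q'\rangle$ and (5.2), we have for almost every $\tau\in S$
$$\begin{aligned}D(q(\tau+\delta),q(\tau))&=\big[g(\tau+\delta)-g(\tau)-\delta g'(\tau)\big]-\langle\theta(\tau),\,q(\tau+\delta)-q(\tau)-\delta q'(\tau)\rangle\\&\le\delta\,\mu([\tau,\tau+\delta])+K\delta^2|\theta(\tau)| .\end{aligned}$$
Integrating over $S$ and comparing with (5.3) gives
$$\frac{c^2|S|}{128\,\omega(Rs)}\le\int|\nabla\phi((1-s)\gamma(\tau))|\,\big(\sigma(d\tau)+K\,d\tau\big).$$
The measure on the right is finite and does not depend on $s$. Integrate in $s$, apply Lemma 5.4 and rescale. This gives (5.1) with $\eta(t)+t$ on the right. Since $\phi$ is not constant, $t=O(\eta(t))$, and (5.1) follows. $\square$

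The hypothesis on $\Delta$ holds for every compact semialgebraic body other than a polytope. Indeed, its boundary lies in an algebraic hypersurface, so it has finitely many facets, and these miss a nonempty open part of the boundary. The main example is the set of density matrices, the positive semidefinite Hermitian matrices of trace one, viewed in its affine hull. There the bound is sharp.

**Proposition 5.5.** *Let $\Delta$ be the set of $n\times n$ density matrices, $n\ge2$, and let $\omega$ be a concave modulus. There is a bounded admissible $\phi$ on $\Delta$ whose projection has modulus $O(\omega)$ if and only if $\int_0^1ds/\omega(s)<\infty$. In that case $\phi$ can be chosen with $\eta(t)=O\big(\int_0^tds/\omega(s)\big)$.*

*Proof.* Necessity is Proposition 5.2. For sufficiency, replace $\omega$ if needed by the comparable modulus $(\omega(t)+t)/(\omega(1)+1)$. We may then assume that $\omega$ maps $[0,1]$ onto itself with a Lipschitz inverse $\chi$. Put
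$$f(x)=-\int_0^x\frac{ds}{\omega(s)},\qquad \phi(X)=\operatorname{tr}f(X).$$
The derivative $f'$ is continuous, strictly increasing on $(0,1]$, and tends to $-\infty$ at $0$. So $\phi$ is admissible and bounded. The bound on $\eta$ follows because eigenvalues are Lipschitz functions of the matrix.

We use the Frobenius norm. If a function $h$ satisfies $|h(x)-h(y)|\le a+b|x-y|$, then expanding in the two eigenbases gives
$$|h(X_1)-h(X_2)|\le a\sqrt n+b\,|X_1-X_2| .$$
Hence $\chi$ is Lipschitz on matrices. Concavity gives $|\omega(x)-\omega(y)|\le\omega(\delta)(1+|x-y|/\delta)$ for every $\delta>0$, so also
$$|\omega(X_1)-\omega(X_2)|\le(1+\sqrt n)\,\omega(|X_1-X_2|). \tag{5.4}$$

Let $X_1,X_2$ be interior points and let $|V|\le1$. Write $\hat X_i=\mathcal L(X_i,V)$, $Y_i=\omega(X_i)$ and $\hat Y_i=\omega(\hat X_i)$. By (2.1),
$$\hat Y_i^{-1}=Y_i^{-1}-V+\lambda_iI$$
for scalars $\lambda_i$. Since $X_i$ and $\hat X_i$ have equal traces, monotonicity of eigenvalues gives $|\lambda_i|\le1$.

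Assume $\lambda_1\le\lambda_2$, and put $Z=(Y_1^{-1}-V+\lambda_2I)^{-1}$. This matrix commutes with $\hat Y_1$, and $0\prec Z\preceq\hat Y_1\preceq I$. The resolvent identity gives
$$Z-\hat Y_2=\big(I+Z(V-\lambda_2I)\big)\,(Y_1-Y_2)\,\big(I+(V-\lambda_2I)\hat Y_2\big).$$
So $|Z-\hat Y_2|\le9|Y_1-Y_2|$, and $|\chi(Z)-\hat X_2|=O(|Y_1-Y_2|)$. The matrix $\hat X_1-\chi(Z)$ is positive semidefinite, so its norm is at most its trace. That trace equals $\operatorname{tr}(\hat X_2-\chi(Z))$. Thus $|\hat X_1-\hat X_2|=O(|Y_1-Y_2|)$, and (5.4) completes the proof. $\square$

The choice $\omega(t)=t^{1-\alpha}$, with $0<\alpha<1$, gives the Tsallis entropy $-\alpha^{-1}\operatorname{tr}X^\alpha$. By (5.1), its projection has Hölder exponent exactly $1-\alpha$. The choice $\omega(t)=2/(2-\log t)$ on $[0,1]$ gives $\frac12\operatorname{tr}X\log X$ up to a constant. The best modulus for the von Neumann entropy is therefore of order exactly $1/\log(1/t)$.

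The Shannon entropy, in contrast, has a Lipschitz projection together with $\eta(t)=O(t\log(1/t))$. Our last result shows that this combination characterizes polytopes among all convex bodies.

**Proposition 5.6.** *A compact convex body is the domain of an admissible $\phi$ with Lipschitz projection and $\eta(t)=O(t\log(1/t))$ if and only if it is a polytope. If $\mathcal L$ has modulus $Kt$ and $\eta(t)\le At\log(1/t)$ for small $t$, then the number of vertices is at most*
$$\big(1+2A\log(4K+1)\big)^m .$$

*Proof.* Let $b$ be an extreme point and $w$ a unit vector in the interior of its tangent cone. Put $g(s)=\phi(b+sw)$ and $M=4K+1$. For small $s$, convexity and Lemma 5.3 give
$$4Ks\,\big(g'(Ms)-g'(s)\big)\ge D(b+Msw,\,b+sw)\ge2Ks .$$
Iterating, $-g'(s)\ge c\log(1/s)-O(1)$ with $c=1/(2\log M)$. Hence
$$\phi(b)-\phi(b+sw)\ge(c-o(1))\,s\log(1/s).$$
By convexity the same holds for every convex combination $\bar w$ of such unit vectors. The bound on $\eta$ then forces $|\bar w|\ge r$, where $r=c/A$.

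By separation, there is a unit vector $u_b$ with $\langle u_b,w\rangle\ge r|w|$ on the tangent cone. If $|u-u_b|<r$, then $b$ is the unique minimizer of $\langle u,\cdot\rangle$ on $\Delta$. These open balls are thus disjoint for distinct extreme points, and they lie in a ball of radius $1+r$. So there are at most $(1+1/r)^m$ extreme points.

Conversely, let $\Delta$ have vertices $a_1,\dots,a_n$, and take $\psi(\theta)=\log\sum_je^{\langle\theta,a_j\rangle}$. Let $w(q)$ be the distribution in this exponential family with mean $q$. Let $B$ be the matrix with rows $(1,a_j)$, and put $W=\operatorname{diag}w$. Differentiation gives
$$\mathrm dw=WB(B^\top WB)^{-1}(0,\mathrm dq).$$
For $B$ of full column rank, the matrices $WB(B^\top WB)^{-1}$ are bounded uniformly over positive diagonal $W$ (Stewart, 1989). So $w$ is Lipschitz in $q$. Both required properties now follow from
$$\phi(q)=\sum_jw_j\log w_j,\qquad \mathcal L(q,v)=\frac{\sum_jw_je^{\langle v,a_j\rangle}a_j}{\sum_jw_je^{\langle v,a_j\rangle}} .\qquad\square$$

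## VI. Conclusion

We have shown that the regularity of the Legendre-Bregman projection at the boundary constrains both the function and its domain. The main result, Proposition 3.1, says that for admissible functions on domains without lines, smoothness leaves only the entropy singularity on a locally simple polyhedron. For self-concordant barriers, it leaves only domains with symmetric normal cones. On the density matrices no bounded Legendre function has a Lipschitz projection, and Proposition 5.5 gives the exact range of concave moduli.

Two classification questions remain. We have not characterized the bodies that admit a Lipschitz projection when neither semialgebraicity nor a bound on the rate of decay of $\eta$ is assumed. We have also proved a converse to Proposition 4.1 only for cones and polytopes.
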